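# Exact Recovery of Point-like Heat Sources from Grid Samples via Total Variation Minimization: Sampling Rates That Are Sharp up to Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—Flinth and Hashemi showed that TV-minimization approximately locates $s$ equally strong heat sources from order $s^2$ samples, taken at one time $t$ on a uniform planar grid. We determine when the same program on the same grid is exact, up to constants depending only on the dimension. Suppose that the sources lie in the central cube of the grid and that each ball of radius $\ell\le1$ holds at most $r$ of them. To recover all such positive sources from noiseless data, order $r/\ell+\sqrt{r/t}$ sensors per axis are necessary and sufficient. If both signs may occur, though not in the same ball, and $\ell\le1/4$, the term $tr^2/\ell^2$ must be added. For fixed $t$, $O(s)$ samples suffice for evenly spread positive sources, and with high probability for positive sources drawn independently from a bounded density on the cube. The planar worst case requires order $s^2$.**

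***Index Terms*—Super-resolution, Total variation minimization, Heat equation, Sampling theorems.**

## I. Introduction

Thermal monitoring often requires finding a few hot spots from a limited number of temperature readings. Minimizing the total variation (TV) norm over measures does this without discretizing the source positions [3], [4]. We begin with a survey of the available guarantees.

In [1] and its extended version [2], the field is sampled once, on a grid of spacing $1/m$. If $m\gtrsim(1+t^{-1/2})/c$, every TV-minimizer has a support point within distance of order $\sqrt{t\log(2/c)}$ of a centrally located source of relative amplitude $c$. For $s$ equal sources this takes order $s^2$ samples. The authors ask whether the sample count, ideally linear in $s$, and the precision can be improved.

Exact recovery from Gaussian samples by this program is proved in [5] on the line and in [6] in the plane. Both works allow arbitrary signs, but the sources must be separated by a sufficiently large multiple of the kernel width $\sqrt t$. For fixed $t$, this admits only boundedly many sources in a bounded region.

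For positive sources, separation can be avoided by changing the program. A weighted norm is used on the line in [7], and a positivity constraint in [8]–[10]. In the plane, [9] needs $(2s+1)^2$ samples. Certificates for collapsing clusters under unsampled Gaussian convolution are computed in [11].

For Fourier data, bounds on the local number of sources (Rayleigh regularity) appear in [12], [13]. For moment data, [14] relates the number of measurements to the vanishing ideal of the sources. Recent work on heat sources uses other observations, namely moments of the whole field [15] or time traces [16].

Here we keep the program and the grid of [1] and replace approximate by exact recovery. We find the order of the required grid size for every sampling time and cluster size, including separations far below $\sqrt t$. For exact recovery at a fixed time, this answers the question of [1]: linearly many samples suffice for evenly spread or random positive sources, and quadratically many are needed in the planar worst case. Section II states the results and Section III proves them.

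## II. Problem Formulation and Theoretical Guarantees

We work in $\mathbb R^n$; the setting of [1] is $n=2$. The initial heat distribution is
$$\mu_0=\sum_{i=1}^s c_i\delta_{p_i},\qquad S=\{p_1,\dots,p_s\},$$
with distinct $p_i$ and real $c_i\neq0$. With time scaled as in [1], the Green function is a constant multiple of $g(x)=e^{-x\cdot x/(2t)}$. We use this formula for complex $x$ too. The $d=(2m+1)^n$ sensors form the grid $X_m=\{-1,-1+\frac1m,\dots,1\}^n$, and
$$M\mu=\Big(\int g(x-z)\,d\mu(x)\Big)_{z\in X_m}.$$
Given data $b$, we solve one of the programs
$$\min\|\mu\|_{TV}\ \text{ subject to }\ M\mu=b,\tag{$\mathcal P_{TV}$}$$
$$\min\|M\mu-b\|_2\ \text{ subject to }\ \|\mu\|_{TV}\le\rho.\tag{$\mathcal P_{TV}^{\rho,e}$}$$
Both range over all finite signed measures on $\mathbb R^n$. We say that $\mu_0$ is *recovered* if it is the unique minimizer of $(\mathcal P_{TV})$ for $b=M\mu_0$.

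We call $\mu_0$ *$(r,\ell)$-regular* under the following assumptions.

- All sources lie in $Q=[-1/2,1/2]^n$.
- Each closed ball of radius $\ell$ contains at most $r$ sources, and these have the same sign.

Throughout, $C,C_1,C_2,\dots\ge1$ depend only on $n$, and $C$ may change between occurrences.

**Theorem 1 (Main Result).** *Let $t>0$, $r\in\mathbb N$, $0<\ell\le1$, and put*
$$m_+=\frac r\ell+\sqrt{\frac rt},\qquad m_\pm=m_++\frac{tr^2}{\ell^2}.$$

*(a) Let $\mu_0$ be $(r,\ell)$-regular. If $m\ge Cm_\pm$, or if $\mu_0$ is positive and $m\ge Cm_+$, then $\mu_0$ is recovered.*

*(b) Under the assumptions of (a), there is $A=A(n,t,m,r,\ell)$ with the following property. Let $b=M\mu_0+e$ with $\|e\|_2\le\epsilon$, let $\rho\ge\|\mu_0\|_{TV}$, and put $\gamma=\epsilon+\rho-\|\mu_0\|_{TV}$. If $A\gamma<|c_i|$, every minimizer $\mu_*$ of $(\mathcal P_{TV}^{\rho,e})$ has a support point $p_*$ with*
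$$|p_*-p_i|\le\ell\,\big(A\gamma/|c_i|\big)^{1/(2r)}.$$

*(c) If every positive $(r,\ell)$-regular measure is recovered, then $m\ge m_+/C$. If $\ell\le1/4$ and every $(r,\ell)$-regular measure is recovered, then $m\ge m_\pm/C$.*

The second result treats random sources and sources outside $Q$.

**Theorem 2.** *(a) Let $s\ge2$ points $p_i$ be drawn independently from a density on $Q$ bounded by $\beta$. If $m\ge C(s^{1/n}+s^{1/(2n)}/t)$, then with probability at least $1-\beta/s$ every positive measure with these source positions is recovered.*

*(b) If $R\ge1$ and $m\ge C(s+R^2/t)$, every positive measure with $s$ sources in $[-R,R]^n$ is recovered.*

To compare with [1], let $n=2$, $c_i>0$ and $\sum c_i=1$. Applying the theorem of [1] to all sources requires $S\subset Q$ and
$$m\gtrsim(1+t^{-1/2})/\min_ic_i\ge(1+t^{-1/2})s.$$
Every such measure is $(s,1)$-regular. Theorem 1 therefore gives exact recovery under the weaker condition $m\gtrsim s+\sqrt{s/t}$, whatever the amplitudes. By part (c), the worst-case sample count on this grid is $d\asymp s^2+s/t$.

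Other configurations are much cheaper. For evenly spread positive sources, meaning $r=O(1)$ and $\ell\asymp s^{-1/2}$, we need only $d\asymp s+1/t$. For random ones, $d\asymp s$ suffices when $t\ge s^{-1/4}$. Fewer than $s$ samples never suffice (Section III-F). Signed sources can be recovered at any separation $\ell$, at the additional price $m\gtrsim t/\ell^2$.

The exponent in (b) is optimal. Let $\mu_0$ and $\mu_1$ be the normalized Gauss–Legendre rules with $r$ and $r+1$ nodes on a segment of length $\tau\to0$ in $Q$. Their moments agree up to degree $2r-1$, so $\|M(\mu_1-\mu_0)\|_2=O(\tau^{2r})$. Their supports are at distance $\asymp\tau$, and $\mu_1$ is a minimizer for $b=M\mu_1$, $\rho=1$.

Two aspects of [1] are not superseded. First, our constant $A$ is uniform in positions and amplitudes but is not estimated, so (b) is a small-noise statement. Second, [1] roughly locates one strong source regardless of the others, whereas our conditions involve all sources.

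The proof rests on the observation that an approximate certificate suffices if its error can be corrected at the sources, uniformly as they collide. We carry out the correction by local Kergin interpolation for signed sources, and by polynomial division for positive ones.

## III. Proofs

Let $V=\operatorname{span}\{g(\cdot-z):z\in X_m\}$ and write $\nu=\mu-\mu_0$. Call $\mu$ *$\gamma$-admissible* if
$$\|\mu\|_{TV}\le\|\mu_0\|_{TV}+\gamma,\qquad\|M\nu\|_2\le2\gamma.$$
Our main task is to show, under the assumptions of Theorem 1(a), that all such $\mu$ satisfy
$$\Big|\int f\,d\nu\Big|\le A\gamma\|f\|_{C^{2r}}.\tag{1}$$
Here $\|f\|_{C^j}=\max_{|\alpha|\le j}\|\partial^\alpha f\|_\infty$. The letter $A$ denotes constants that may depend on the numerical parameters at hand, but not on positions, amplitudes, $\mu$ or $\gamma$.

### A. Approximate certificates

The following lemma is in the spirit of the inexact duality of [17].

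**Lemma 3.** *Let $\mathcal F\supset V$ be a space of bounded real Borel functions with a norm $\|\cdot\|\ge\|\cdot\|_\infty$. Let $K\ge1$, and let $w\ge0$ be a Borel function vanishing on $S$. Assume, with distances taken in $\mathcal F$:*

*(H1) For every $f$ with $\|f\|\le1$ there is $v\in\mathcal F$ with $|f-v|\le Kw$ and $\operatorname{dist}(v,V)\le1/2$.*

*(H2) There is $\eta\in\mathcal F$ with $\eta(p_i)=\operatorname{sgn}c_i$, $|\eta|\le1-w$ and $\operatorname{dist}(\eta,V)\le1/(4K)$.*

*Then every $\gamma$-admissible $\mu$ satisfies $Y:=\sup_{\|f\|\le1}|\int f\,d\nu|\le A\gamma$, where $A=A(n,t,m,K)$.*

*Proof.* Since $V=\operatorname{ran}M^*$ is finite-dimensional, there is $\Gamma=\Gamma(n,t,m)$ with $|\int h\,d\nu|\le\Gamma\gamma\|h\|_\infty$ for $h\in V$. Put $D=\int w\,d|\mu|=\int w\,d|\nu|$. Note that $w\le1$ and $Y\le\|\nu\|_{TV}<\infty$.

In (H1), let $h\in V$ be nearest to $v$, so that $\|h\|_\infty\le3K$. Writing $f=(f-v)+(v-h)+h$ gives $Y\le KD+Y/2+3K\Gamma\gamma$, that is,
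$$Y\le2KD+6K\Gamma\gamma.$$
Similarly, (H2) gives
$$\|\mu_0\|_{TV}=\int\eta\,d\mu-\int\eta\,d\nu\le\|\mu\|_{TV}-D+\frac Y{4K}+2\Gamma\gamma.$$
Hence $D\le D/2+(1+4\Gamma)\gamma$. This bounds $D$, and therefore $Y$. ∎

### B. Moving a Gaussian onto the grid

By Newton's interpolation formula, the remainder of $X^j$ on division by $\prod_{i=1}^N(X-y_i)$ is
$$\sum_{i=0}^{\min(j,N-1)}H_{j-i}(y_1,\dots,y_{i+1})\prod_{l=1}^i(X-y_l),\tag{2}$$
where $H_{j-i}$ is the sum of all $\binom ji$ monomials of degree $j-i$ in its arguments. We interpolate $g(\cdot-z)$ with respect to its center, a familiar device in kernel approximation [18].

**Lemma 4.** *There is $C_1\ge6$ with the following property. Let $a\in\mathbb R^n$, $N\in\mathbb N$, $L=\sqrt{Nt}$ and $0<\varrho\le L/C_1$. Suppose each interval $[a_j-\varrho,a_j+\varrho]$ contains at least $N$ of the numbers $i/m$, $|i|\le m$. Then there are $h_z\in V+\mathrm iV$, depending polynomially on $z$, such that*
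$$|g(x+y-z)-h_z(x+y)|\le(C_1\varrho/L)^Ne^{-|x-a|^2/(4t)}$$
*for all $x\in\mathbb R^n$ and all $y,z\in\mathbb C^n$ with $|y|_\infty\le L$ and $|z-a|_\infty\le\varrho$.*

*Proof.* Take the $N$ smallest such numbers on each axis as nodes. Let $h_z(x+y)$ be the tensor Lagrange interpolant of $\zeta\mapsto g(x+y-\zeta)$, evaluated at $z$.

For real $u$ and complex $u'$ we have $-\operatorname{Re}[(u+u')\cdot(u+u')]\le-|u|^2/2+|u'|^2$. On the polydisc $|\zeta-a|_\infty\le L$, the interpolated function is thus bounded by $\Lambda=e^{2nN}e^{-|x-a|^2/(4t)}$. Its Taylor coefficients at $a$ are bounded by $\Lambda L^{-|\alpha|}$.

Interpolation reproduces $(\zeta-a)^\alpha$ when $|\alpha|<N$. For any $\alpha$, (2) bounds the interpolant of this monomial at $z$ by $(3\varrho)^{|\alpha|}$. The error is therefore at most
$$2\Lambda\sum_{|\alpha|\ge N}(3\varrho/L)^{|\alpha|}\le2^{n+1}\Lambda(6\varrho/L)^N.$$
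Take $C_1=6\cdot2^{n+1}e^{2n}$. ∎

### C. Sources of both signs

Put $\Omega=r/\ell$ and $\|f\|_j=\max_{|\alpha|\le j}\Omega^{-|\alpha|}\|\partial^\alpha f\|_\infty$.

We use Micchelli's formula for Kergin interpolation [19]. For $f\in C^j(\mathbb R^n)$, not necessarily distinct nodes $y_0,\dots,y_{j-1}$, and $y_j=x$,
$$f(x)=\sum_{i=0}^j\int_{\Sigma_i}D^if(\tau_0y_0+\dots+\tau_iy_i)[x-y_0,\dots,x-y_{i-1}]\,d\tau.\tag{3}$$
Here $\Sigma_i$ is the simplex of barycentric coordinates, with total mass $1/i!$. The terms with $i<j$ form the *Kergin polynomial*, which is zero if $j=0$.

**Lemma 5.** *Let $\mu_0$ be $(r,\ell)$-regular. There are smooth functions $w\ge0$ and $\eta$ with $w|_S=0$, $\eta(p_i)=\operatorname{sgn}c_i$ and $|\eta|\le1-w$. Moreover, for each $f$ with $\|f\|_{2r}\le1$ there is a smooth $v$ with $|f-v|\le C_2^rw$.*

*The functions $\eta$, $v$ and $1-w$ vanish outside the $\ell$-neighborhood of $Q$ and have $\|\cdot\|_{3r}\le C_2^r$. For every $j$, their $C^j$ norms are bounded in terms of $n,r,\ell,j$.*

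*Proof.* Tile $\mathbb R^n$ by cubes of diameter $\ell/2$ with centers $a$. Convolve their indicators with $3r$ copies of a standard mollifier of radius $\ell/(12r)$. This gives a smooth partition of unity $\chi_a\ge0$, supported in the closed balls $U_a$ of radius $\ell/2$ around $a$. At most $C$ balls overlap at any point. Placing at most one derivative on each mollifier shows that $\|\chi_a\|_{3r}\le C^r$.

Let $\sigma_a$ be the common sign of the sources in $U_a$, or $1$ if there are none. Let $v_a$ be the Kergin polynomial of $f$ at these sources, each taken twice. Set
$$\Pi_a(x)=\prod_{p_i\in U_a}\frac{|x-p_i|^2}{\ell^2},$$
$$w=\sum_a\chi_a\Pi_a,\qquad\eta=\sum_a\chi_a\sigma_a(1-\Pi_a),\qquad v=\sum_a\chi_av_a.$$
Since $0\le\Pi_a\le1$ on $U_a$, the pointwise claims on $w$ and $\eta$ hold. Balls without sources contribute nothing to $\eta$, $v$ or $1-w$. With $j=2|S\cap U_a|\le2r$, formula (3) gives
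$$|f-v_a|\le\frac{(\sqrt n\,\Omega\ell)^j}{j!}\Pi_a\le e^{\sqrt n\,r}\Pi_a,$$
so $|f-v|\le C^rw$.

On any complex polydisc of radius $\ell$ centered in $U_a$, the polynomial $\Pi_a$ is bounded by $C^r$, and $|v_a|\le\sum_i(Cr)^i/i!\le C^r$. Cauchy's estimates bound their derivatives on $U_a$ by $C^r\alpha!\,\ell^{-|\alpha|}$. This is at most $C^r(3\Omega)^{|\alpha|}$ when $|\alpha|\le3r$. The Leibniz rule gives the remaining claims. ∎

**Lemma 6.** *Assume $\ell\le\sqrt{rt}$. For every $B\ge1$ there is $C_B$, depending only on $n$ and $B$, with the following property. If $m\ge C_B(\Omega+t\Omega^2)$, every smooth $v$ vanishing outside the $\ell$-neighborhood of $Q$ satisfies*
$$\min_{h\in V}\|v-h\|_{2r}\le(C_3/B)^r\|v\|_{3r}.$$

*Proof.* The assumption says that $t\Omega^2\ge r$, or equivalently $\ell\le t\Omega$. Normalize $\|v\|_{3r}=1$ and put $\omega=B\Omega$.

*Step 1: smoothing.* Fix a real even Schwartz function $\phi$ such that $\hat\phi=1$ on $[-\frac12,\frac12]^n$ and $\hat\phi=0$ outside $[-1,1]^n$. Let $\phi_\omega=\omega^n\phi(\omega\,\cdot)$. The mean value theorem gives $\|F-F*\phi_\omega\|_\infty\le C\omega^{-1}\max_j\|\partial_jF\|_\infty$. Since
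$$1-\hat\phi_\omega=(1-\hat\phi_\omega)(1-\hat\phi_{\omega/2})^{r-1},$$
iteration yields the Jackson inequality
$$\|F-F*\phi_\omega\|_\infty\le(C/B)^r\|F\|_r.\tag{4}$$

The function $g$ is the characteristic function of a Gaussian vector with covariance $t^{-1}I$. Hence $|\partial^\alpha g|\le(|\alpha|/t)^{|\alpha|/2}$, and so $\|g\|_r\le1$. For $|\alpha|\le2r$, the function $F(y)=g(y)\partial^\alpha v(x-y)$ therefore has $\|F\|_r\le2^r\Omega^{|\alpha|}$. Applying (4) at $y=0$ and writing $\psi=g\phi_\omega$, we obtain
$$\|v-v*\psi\|_{2r}\le(C/B)^r.$$

*Step 2: discretization.* Fourier inversion gives
$$v*\psi(x)=(2\pi)^{-n}\iint v(a)\,\hat\phi(\xi/\omega)\,e^{-t|\xi|^2/2}\,g(x-a-\mathrm it\xi)\,d\xi\,da.\tag{5}$$
Take $N=\lceil(2eC_1)^2t\omega^2\rceil$, $L=\sqrt{Nt}$ and $\varrho=t\omega+N/m$. If $C_B$ is large, then $N\le m$ and
$$\frac\varrho L\le\frac1{2eC_1}+\frac{C\omega}m\le\frac1{eC_1}.$$
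For $a\in\operatorname{supp}v$, each $a_j$ is within $\ell\le t\omega$ of $[-\frac12,\frac12]$. Thus $[a_j-\varrho,a_j+\varrho]$ contains a subinterval of $[-1,1]$ of length $N/m$. Lemma 4 applies to $z=a+\mathrm it\xi$ for $|\xi|_\infty\le\omega$, with nodes that are piecewise constant in $a$.

Replace the Gaussian in (5) by $h_z$. This gives an element of $V+\mathrm iV$ which, at all points $x+y$ with $x$ real and $|y|_\infty\le L$, differs from $v*\psi$ by at most
$$C\omega^nt^{n/2}e^{-N}\le Ce^{-N/2}\le Ce^{-B^2r}\le CB^{-r}.$$
Since $L\ge2t\Omega\ge2\ell$, we have $\alpha!L^{-|\alpha|}\le\Omega^{|\alpha|}$ for $|\alpha|\le2r$. Cauchy's estimates therefore give the same bound in $\|\cdot\|_{2r}$. Take real parts and combine with Step 1. ∎

**Proposition 7.** *If $\ell\le1$, $\mu_0$ is $(r,\ell)$-regular and $m\ge Cm_\pm$, then (1) holds.*

*Proof.* Replace $\ell$ by $\min(\ell,\sqrt{rt})$. Regularity is preserved, and the new $\Omega$ satisfies $\Omega+t\Omega^2\le2m_\pm$ for the original $m_\pm$. Let $\mathcal F$ be the space of $C^{2r}$ functions with finite norm $\|\cdot\|_{2r}$. Take $K=C_2^r$ and $B=4C_2^2C_3$. By Lemma 6, the functions $v$ and $\eta$ of Lemma 5 lie within $(4C_2)^{-r}\le1/(4K)$ of $V$. Lemma 3 applies. ∎

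### D. Positive sources

We now remove the term $tr^2/\ell^2$ when $\mu_0$ is positive. For a power series $F=\sum F_\alpha x^\alpha$, let
$$[F]_R=\sum_\alpha|F_\alpha|R^{|\alpha|}.$$
This norm is complete and submultiplicative, and it dominates the supremum on $Q_R=[-R,R]^n$.

We say that $S$ has *type $(k,R)$* if there are real polynomials $u_1,\dots,u_n$ of degree at most $k$, with $[u_j]_R\le1/9$, such that
$$q_j(x)=(x_j/R)^k-u_j(x)\quad\text{vanishes on }S,\qquad j=1,\dots,n.$$
Multiplying by $x_j/R$ shows that $k$ may always be increased.

The certificate below combines a sum of squares from the vanishing ideal, as in [14], with a truncated exponential series of the kind found in [11].

**Proposition 8.** *Let $\mu_0$ be positive, let $S$ have type $(k,R)$ with $R\ge1$, and let $m\ge C(k+R^2/t)$. Then every $\gamma$-admissible $\mu$, with negative part $\mu^-$, satisfies*
$$\|\mu^-\|_{TV}\le A\gamma,\qquad\Big|\int f\,d\nu\Big|\le A\gamma\|f\|_{C^{2s}},$$
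*where $A=A(n,t,m,k,R,s)$. In particular, $\mu_0$ is recovered.*

*Proof.* After increasing $k$, we may assume that $\theta=tk/R^2$ exceeds a large constant depending only on $n$, while still $m\ge200nk$. Put $\Theta=\theta^{2nk}$ and $E=1/g$, and write $[\,\cdot\,]=[\,\cdot\,]_R$. Then
$$[E]=[g]=e^{nk/(2\theta)}\le2^k.$$
Let $\mathcal F$ consist of the bounded Borel functions which on $Q_R$ are given by a power series with $[f]<\infty$. Its norm is $\max(\|f\|_\infty,[f])$.

*Step 1: weighted polynomials.* For real polynomials $P$ we claim
$$\|gP\|_\infty\le\Theta[P]\quad\text{if }\deg P\le2nk,\tag{6}$$
$$\operatorname{dist}(gP,V)\le\Theta^{-8}[P]\quad\text{if }\deg P\le32nk.\tag{7}$$
Inequality (6) follows from $|P(x)|\le[P]\max(1,|x|/R)^{2nk}$ and $g(x)(|x|/R)^{2nk}\le(2n\theta)^{nk}\le\Theta$.

For (7), apply Cauchy's formula on the torus $|z_1|=\dots=|z_n|=R$ to the identity
$$g(x)e^{x\cdot z/t}=E(z)g(x-z).$$
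For $|\alpha|\le32nk$, this expresses $g(x)(x/R)^\alpha$ as an average of multiples of $g(x-z)$, with coefficients of modulus at most
$$2^k\alpha!\,(t/R^2)^{|\alpha|}\le2^k(32n\theta)^{32nk}\le\Theta^{32}.$$
Use Lemma 4 with $a=0$, $\varrho=R$ and $N=400nk$. Here $L\ge R\sqrt\theta$, so $C_1R/L\le\theta^{-1/4}$. Thus $|g(\cdot-z)-h_z|\le\Theta^{-50}$ both on $\mathbb R^n$ and on the polydisc of radius $2R$ around $0$. By Cauchy's estimates, the $\mathcal F$-norm of this error is at most $2^n\Theta^{-50}$. Averaging and taking real parts proves (7).

*Step 2: the weight.* Let $q=\sum_jq_j^2$, so $[q]\le2n$. If $|x_j|=|x|_\infty\ge R$, then $|u_j(x)|\le\frac19|x_j/R|^k$. Hence $q>1/2$ outside $Q_R$, and $S\subset Q_R$. By (6), $0\le\Theta^{-2}gq\le1/2$ everywhere. Define
$$w=\begin{cases}\Theta^{-2}gq&\text{on }Q_R,\\ \Theta^{-3}&\text{elsewhere,}\end{cases}\qquad K=\Theta^6.$$

*Step 3: (H1).* We have $q_j^2=(x_j/R)^{2k}-\tilde u_j$ with $[\tilde u_j]\le1/2$. Sorting monomials, write any series $F$ with $[F]<\infty$ as $P+\sum_j(x_j/R)^{2k}F_j$, where $\deg P\le2nk$ and $[P]+\sum_j[F_j]=[F]$. Then
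$$F=P+\sum_jq_j^2F_j+F',\qquad [F']\le[F]/2.$$
Repeat this for $F'$ and sum the resulting geometric series. With new $P$ and $F_j$, we obtain
$$F=P+\sum_jq_j^2F_j,\qquad\deg P\le2nk,\qquad[P]+\sum_j[F_j]\le2[F].$$

Given $\|f\|\le1$, apply this to $F=Ef$, for which $2[F]\le2^{k+1}\le\Theta$, and set $v=gP$. On $Q_R$ we have $|f-v|\le\Theta gq\le Kw$. Elsewhere, (6) gives $|f-v|\le1+\Theta^2\le Kw$. By (7), $\operatorname{dist}(v,V)\le\Theta^{-7}\le1/2$.

*Step 4: (H2).* Let $J=16nk$ and $E_J(x)=\sum_{i<J}(|x|^2/2t)^i/i!$. Then
$$[1-gE_J]\le2^k\sum_{i\ge J}\frac{(nk/2\theta)^i}{i!}\le2^ke^{nk/2}\theta^{-J}\le\Theta^{-7}.$$
Put $\eta_0=g\,(E_J-\Theta^{-2}q)$. Since $[E_J-\Theta^{-2}q]\le\Theta$, (7) gives $\operatorname{dist}(\eta_0,V)\le\Theta^{-7}$.

Define $\eta=1-w$ on $Q_R$ and $\eta=\eta_0$ elsewhere. Then $\eta-\eta_0=(1-gE_J)\mathbf 1_{Q_R}$, so
$$\operatorname{dist}(\eta,V)\le2\Theta^{-7}\le1/(4K).$$
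Clearly $\eta=1$ on $S$ and $|\eta|\le1-w$ on $Q_R$.

Outside $Q_R$ we have $\eta\ge-1/2$ and
$$1-\eta=(1-gE_J)+\Theta^{-2}gq.$$
Here $gE_J$ is the probability that a Poisson variable with mean $\lambda=|x|^2/(2t)$ is less than $J$, so both summands are nonnegative. If $\lambda\ge2J$, the first is at least $1/2$ by Chebyshev's inequality. Otherwise the second is at least $\frac12\Theta^{-2}e^{-32nk}\ge\Theta^{-3}$. Thus $|\eta|\le1-w$ everywhere.

*Step 5: conclusion.* Lemma 3 gives $Y\le A\gamma$. Testing with functions that vanish on $Q_R$ shows $|\mu|(\mathbb R^n\setminus Q_R)\le Y$. Testing with the constant $1$ shows
$$2\|\mu^-\|_{TV}=\|\mu\|_{TV}-\mu(\mathbb R^n)\le\gamma+Y.$$
Let $\Pi(x)=\prod_{i=1}^s|x-p_i|^2$. Since $[\Pi]\le A$ and $\Pi|_S=0$,
$$\int_{Q_R}\Pi\,d|\nu|\le\int_{Q_R}\Pi\,d\nu+2[\Pi]\,\|\mu^-\|_{TV}\le A\gamma.$$
Finally, let $\|f\|_{C^{2s}}\le1$, and let $P$ be its Kergin polynomial at all sources, each taken twice. By (3), $[P]\le A$ and $|f-P|\le A\Pi$. Therefore
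$$\Big|\int f\,d\nu\Big|\le|\mu|(\mathbb R^n\setminus Q_R)+[P]\,Y+A\int_{Q_R}\Pi\,d|\nu|\le A\gamma.$$
For $\gamma=0$ this forces $\mu=\mu_0$. ∎

To bound the type we use Bernstein's growth inequality: for a univariate polynomial $P$ and $z\in\mathbb C$,
$$|P(z)|\le(1+2|z|)^{\deg P}\max_{[-1,1]}|P|.\tag{8}$$
The splitting into separated subsets in part (iii) below follows [13].

**Lemma 9.** *(i) A union of $r$ sets of type $(k,R)$ has type $(2rk,R)$.*

*(ii) Let $S\subset Q$, $k_0\in\mathbb N$ and $\Lambda\ge1$. Suppose every function $S\to[-1,1]$ is interpolated by a polynomial of degree at most $k_0$ that is bounded by $\Lambda^{k_0}$ on $Q$. Then $S$ has type $(k,R)$ whenever $k\ge k_0$, $R\ge1$ and $R^k\ge(C\Lambda R)^{k_0}$.*

*(iii) For $\ell\le1$, the support of an $(r,\ell)$-regular measure has type $(k,C)$ for some $k\le Cr/\ell$.*

*Proof.* (i) Fix a coordinate $j$. Let $X=(x_j/R)^k$, and let $y_1,\dots,y_r$ be the polynomials $u_j$ of the $r$ sets. The product $\prod_l(X-y_l)$ vanishes on their union. There, $X^{2r}$ equals its formal remainder (2). This remainder has degree at most $2rk$ in $x$, and norm at most
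$$\sum_{i<r}\binom{2r}i9^{-(2r-i)}2^i\le9^{-r-1}3^{2r}=\frac19.$$

(ii) Applying (8) in each variable, and then Cauchy's estimates, gives $[P]_R\le(CR)^{k_0}\max_Q|P|$ when $\deg P\le k_0$. Let $P$ interpolate $x_j^k$ on $S$, and take $u_j=P/R^k$.

(iii) Each source has at most $r-1$ others within distance $\ell$. Greedy coloring splits $S$ into at most $r$ sets whose points are more than $\ell$ apart. Let $S'$ be one of them.

For odd $N$, the Chebyshev polynomial satisfies $|T_N'(0)|=N$ and $|T_N(y)|\le\min(1,N|y|)$ on $[-1,1]$. Hence the polynomial
$$\kappa(x)=\prod_{j=1}^n\Big(\frac{T_N(x_j)}{T_N'(0)x_j}\Big)^{n+1}$$
has $\kappa(0)=1$ and $|\kappa(x)|\le\min(1,(N|x|_\infty)^{-n-1})$ on $[-1,1]^n$. Counting points in dyadic shells gives, for $p\in S'$,
$$\sum_{p'\in S'\setminus\{p\}}|\kappa(p-p')|\le C(N\ell)^{-n-1}\le\tfrac12$$
for a suitable odd $N\in[1/\ell,C/\ell]$.

By diagonal dominance, data bounded by $1$ on $S'$ have an interpolant $\sum_{p\in S'}a_p\kappa(\cdot-p)$ with $|a_p|\le2$. Its degree is at most $k_0=n(n+1)N$, and it is bounded on $Q$ by $2|S'|\le C\ell^{-n}\le C^{k_0}$. By (ii), $S'$ has type $(2k_0,C)$. Now apply (i). ∎

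### E. The recovery guarantees

*Proof of Theorem 1(a) and (b).* We first establish (1). Proposition 7 covers the case $m\ge Cm_\pm$. It also covers positive $\mu_0$ with $tr/\ell\le1$, since then $m_\pm\le2m_+$.

In the remaining case, $\mu_0$ is positive and $1/t<r/\ell$. By Lemma 9(iii), Proposition 8 applies when $m\ge Cr/\ell$. Since $s\le Cr\ell^{-n}$, its constant depends only on $n,t,m,r,\ell$. Given $\|f\|_{2r}\le1$, take $v$ and $w$ from Lemma 5. Their $C^{2s}$ norms are at most $A$, and $0\le w\le1$, so
$$\Big|\int f\,d\nu\Big|\le\Big|\int v\,d\nu\Big|+C_2^r\Big(\int w\,d\nu+2\|\mu^-\|_{TV}\Big)\le A\gamma.$$
This proves (1).

For (a), any feasible $\mu$ with $\|\mu\|_{TV}\le\|\mu_0\|_{TV}$ is $0$-admissible. By (1), it equals $\mu_0$.

For (b), the measure $\mu_0$ is feasible, so $\|M\mu_*-b\|_2\le\epsilon$ and $\mu_*$ is $\gamma$-admissible. Let $\tau=\min(\ell,\operatorname{dist}(p_i,\operatorname{supp}\mu_*))$; we may assume $\tau>0$. Choose a bump $f\ge0$ supported in the open ball of radius $\tau$ around $p_i$, with $f(p_i)=1$ and $\|f\|_{C^{2r}}\le A\tau^{-2r}$. All sources in this ball have the same sign, so (1) gives
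$$|c_i|\le\Big|\int f\,d(\mu_*-\mu_0)\Big|\le A\gamma(\ell/\tau)^{2r}.$$
If $A\gamma<|c_i|$, then $\tau<\ell$, and the claim follows. ∎

*Proof of Theorem 2.* (a) We use the Brudnyi–Ganzburg inequality [20]: if $\deg P\le k_0$ and $W\subset Q$ has Lebesgue measure $|W|>0$, then
$$\max_Q|P|\le(4n/|W|)^{k_0}\sup_W|P|.$$
Let $k_0=n\lceil s^{1/n}\rceil$, and condition on all points except $p_i$. By counting dimensions, some $P$ of degree at most $k_0$ vanishes at those points and has $\max_Q|P|=1$. The subset of $Q$ where $|P|\le(4ns^2)^{-k_0}$ has measure at most $s^{-2}$. So $p_i$ lies in it with probability at most $\beta s^{-2}$.

By a union bound, with probability at least $1-\beta/s$ every $p_i$ has a Lagrange polynomial of degree at most $k_0$ that is bounded by $(4ns^2)^{k_0}$ on $Q$. On this event, Lemma 9(ii) applies with $\Lambda=4ns^3$ and $R=s^{1/(4n)}$. Since $s\ge2$, we may take $k\le Ck_0$. Proposition 8 gives the claim.

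(b) A single point of $[-R,R]^n$ has type $(1,9R)$, with constant $u_j$. By Lemma 9(i), $S$ has type $(2s,9R)$. Apply Proposition 8. ∎

### F. The lower bounds

*Proof of Theorem 1(c).* All sources below lie on the first coordinate axis, which we identify with $\mathbb R$.

*The term $r/\ell$.* Recovery requires the vectors $M\delta_{p_i}$ to be linearly independent. Otherwise there is $\nu\neq0$ supported on $S$ with $M\nu=0$, and for small $\tau$ one of $\mu_0\pm\tau\nu$ has norm at most $\|\mu_0\|_{TV}$. In particular, $d\ge s$ is always necessary.

For sources on the axis, these vectors span at most $2m+1$ dimensions; the same obstruction for Fourier data is noted in [13]. Place positive sources at $-\frac12+3j\ell/r$ for the integers $0\le j\le r/(3\ell)$. A ball of radius $\ell$ contains at most $\lfloor2r/3\rfloor+1\le r$ of them. Hence $2m+1\ge r/(3\ell)$, and
$$m\ge r/(9\ell).\tag{9}$$

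*Counting zeros.* Suppose $\mu_0$ is recovered. By the Hahn–Banach and Riesz theorems, the functional $h\mapsto\int h\,d\mu_0$ on $(V,\|\cdot\|_\infty)$ is represented by a measure of the same norm. That measure is feasible, so the norm equals $\|\mu_0\|_{TV}$. It is attained at some $\eta\in V$, which then satisfies $|\eta|\le1$ and $\eta(p_i)=\operatorname{sgn}c_i$.

On the axis, $\eta$ has the form
$$\eta(z)=e^{-z^2/(2t)}\zeta^{-m}P(\zeta),\qquad\zeta=e^{z/(mt)},\quad\deg P\le2m.\tag{10}$$
This function is entire and bounded on horizontal strips.

Suppose that $r$ positive sources lie within distance $T$ of a real point $x_0$, and that $|1-\eta(z)|\ge2$ for some complex $z$ with $|z-x_0|\le T$. These sources are zeros of $1-\eta$ of order at least two. Divide by $\prod(z-p_i)^2$ and apply the maximum principle on the circle of radius $5T$ around $x_0$. This gives $2\le4^{-r}(1+\max|\eta|)$, with the maximum taken over that circle. Hence
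$$4^r\le\sup_{|\operatorname{Im}z|\le5T}|\eta(z)|.\tag{11}$$

*The term $\sqrt{r/t}$.* As in [21], we exploit periodicity in the imaginary direction. Let $T=2\pi mt$ and $x_0=1/(2m)$. Take $r$ positive sources in $[-\frac12,\frac12]\cap[x_0-T,x_0]$, one of them at $x_0$. By (10), for real $x$ and integer $j$,
$$\eta(x+\mathrm ijT)=e^{j^2T^2/(2t)}e^{-2\pi\mathrm ijmx}\eta(x).$$
Thus $\eta(x_0+\mathrm iT)\le-1$, and (11) applies. By the three lines theorem, its right side is at most $e^{25T^2/(2t)}$. Therefore
$$r\log4\le50\pi^2tm^2.$$
Together with (9), this proves $m\ge m_+/C$.

*The term $tr^2/\ell^2$.* If $mt\le1$, then (9) gives $tr^2/\ell^2\le81tm^2\le81m$. So assume $L=\sqrt{mt}>1$. We derive a complex counterpart, for our grid, of Erdélyi's Bernstein inequality for shifted Gaussians [22].

Let $\eta$ have the form (10), with $|\eta|\le1$ on $\mathbb R$. As $z$ ranges over $[0,L]$, the variable $\zeta$ covers $[1,1+1/L]$, and $|P(\zeta)|\le e^{2m}$ there. For complex $z$, (8) then gives
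$$|P(\zeta)|\le C^m(1+L|\zeta-1|)^{2m}\le C^me^{2m|z|/L}.$$
The last step uses $|\zeta-1|\le e^{|z|/L^2}-1$ and Bernoulli's inequality. Since $1/t=m/L^2$, it follows for $z=x+\mathrm iy$ that
$$|\eta(z)|\le C^m\exp\Big(m\Big(\frac{3|z|}L-\frac{x^2-y^2}{2L^2}\Big)\Big).$$
On the strip $|y|\le5L$, this is at most $e^{Cm}$. The three lines theorem now yields
$$|\eta(x+\mathrm iy)|\le e^{C|y|\sqrt{m/t}}\qquad(|y|\le5L).$$

Let $\ell\le1/4$. Place a negative source at $x_0=1/2$ and $r$ positive sources in $[\frac12-4\ell,\frac12-3\ell]$. This measure is $(r,\ell)$-regular, and $1-\eta(x_0)=2$. Applying (11) with $T=4\ell\le L$ gives $r\le C\ell\sqrt{m/t}$. Hence $m\ge tr^2/(C\ell^2)$, and so $m\ge m_\pm/C$. ∎

## IV. Conclusion

We have determined, up to dimensional constants, how fine the uniform grid of [1] must be for TV-minimization to recover all $(r,\ell)$-regular sources exactly, for $\ell\le1$ in the positive case and $\ell\le1/4$ in the signed case. At a fixed time in the plane, the quadratic sample count cannot be avoided for arbitrary positive sources in $Q$. It drops to a linear count for evenly spread or independently drawn ones. Explicit noise constants, and the best worst-case sample count for this program with freely placed sensors, are not addressed here.

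## References

[1] A. Flinth and A. Hashemi, "Approximate recovery of initial point-like and instantaneous sources from coarsely sampled thermal fields via infinite-dimensional compressed sensing," *Proc. EUSIPCO*, 2018.

[2] A. Flinth and A. Hashemi, "Thermal source localization through infinite-dimensional compressed sensing," arXiv:1710.02016.

[3] Y. de Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," *J. Math. Anal. Appl.*, vol. 395, 2012.

[4] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[5] B. Bernstein and C. Fernandez-Granda, "Deconvolution of point sources: A sampling theorem and robustness guarantees," arXiv:1707.00808.

[6] J. McDonald, B. Bernstein, and C. Fernandez-Granda, "A sampling theorem for deconvolution in two dimensions," arXiv:2003.13784.

[7] G. Schiebinger, E. Robeva, and B. Recht, "Superresolution without separation," arXiv:1506.03144.

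[8] A. Eftekhari, J. Tanner, A. Thompson, B. Toader, and H. Tyagi, "Sparse non-negative super-resolution – simplified and stabilised," arXiv:1804.01490.

[9] A. Eftekhari, T. Bendory, and G. Tang, "Stable super-resolution of images: A theoretical study," arXiv:1805.09513.

[10] B. Kurmanbek and E. Robeva, "Multivariate super-resolution without separation," arXiv:2210.09979.

[11] C. Poon and G. Peyré, "Multi-dimensional sparse super-resolution," arXiv:1709.03157.

[12] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[13] V. I. Morgenshtern and E. J. Candès, "Super-resolution of positive sources: The discrete setup," arXiv:1504.00717.

[14] H. García, C. Hernández, M. Junca, and M. Velasco, "Approximate super-resolution of positive measures in all dimensions," arXiv:1809.05994.

[15] K. Liu and E. Zuazua, "Moments, time-inversion and source identification for the heat equation," arXiv:2507.02677.

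[16] B. Jin and Z. Zhou, "On the unique identification of finitely many radial heat sources," arXiv:2611.30686.

[17] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[18] R. DeVore and A. Ron, "Approximation using scattered shifts of a multivariate function," *Trans. Amer. Math. Soc.*, vol. 362, 2010.

[19] C. A. Micchelli, "A constructive approach to Kergin interpolation in $\mathbb R^k$: Multivariate B-splines and Lagrange interpolation," *Rocky Mountain J. Math.*, vol. 10, 1980.

[20] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, vol. 7, 1973.

[21] K. Gröchenig, J. L. Romero, and J. Stöckler, "Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions," *Invent. Math.*, vol. 211, 2018.

[22] T. Erdélyi, "Bernstein-type inequalities for linear combinations of shifted Gaussians," *Bull. London Math. Soc.*, vol. 38, 2006.
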